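\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{alg}[thm]{Algorithm}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hy}{\mathbb{H}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\re}{Re}

\begin{document}
\title[Sharp limits of over-relaxation on Hadamard manifolds]
{Sharp Limits of Over-Relaxation for Equilibrium and Inclusion Problems on Hadamard Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how large the constant relaxation parameters may be in the splitting algorithm of Khammahawong, Kumam and Chaipunya. On $\Hy^2\times\R$, which up to scale is the manifold of $2\times2$ positive definite matrices, the algorithm converges for all problems satisfying their hypotheses if and only if both parameters are at most $1$. For each relaxation parameter $\alpha>1$, even the relaxed proximal point method can diverge exponentially there, on a smooth, strongly convex-concave minimax problem. We also find the exact amount of over-relaxation that strong monotonicity permits: with step size $\lambda$, the relaxed proximal point method converges for all solvable $\mu$-strongly monotone inclusions on all Hadamard manifolds if and only if $\alpha\le 1+\sqrt{2\lambda\mu/(1+2\lambda\mu)}$.
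\end{abstract}

\maketitle

\section{Introduction}

Let $M$ be a finite-dimensional Hadamard manifold and $F:M\times M\to\R$ a bifunction. The equilibrium problem, whose linear theory goes back to Blum and Oettli \cite{BO}, asks for $x^*\in M$ with
\begin{equation}\label{eq EP}
F(x^*,y)\ge0,\quad \forall y\in M.
\end{equation}
For a monotone vector field $A$ on $M$, the inclusion problem asks for $x^*\in M$ with
\begin{equation}\label{eq IP}
\mathbf 0\in A(x^*).
\end{equation}
Each problem has a resolvent, denoted by $T^F_r$ and $J^A_\lambda$ respectively, whose fixed points are its solutions.

In Hilbert spaces, Rockafellar \cite{Roc} proved in 1976 that the iterates of $J^A_\lambda$ converge weakly to a solution when one exists. Eckstein and Bertsekas \cite{EB} showed that the same is true of $(1-\alpha)I+\alpha J^A_\lambda$ for every $\alpha\in(0,2)$. Taking $\alpha>1$ is called \emph{over-relaxation}, and it is a common way to speed up proximal methods.

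On Hadamard manifolds, problem \eqref{eq IP} was treated by Li et al.\ \cite{LLM,LLMW}, and problem \eqref{eq EP} by Colao et al.\ \cite{CLMM} and Wang et al.\ \cite{WLLY}. In 2019, Khammahawong, Kumam and Chaipunya \cite{KKC} combined the two resolvents to find a common solution. Writing $x\#_t\,y=\exp_x(t\exp_x^{-1}y)$, their method with constant parameters is
\begin{equation}\label{eq KKC}
x_{n+1}=x_n\#_\beta\, T^F_r\big(x_n\#_\alpha\, J^A_\lambda x_n\big).
\end{equation}
They proved convergence for $\alpha,\beta\in(0,1)$ and applied it to minimization and minimax problems. In Euclidean space, the composition rule for averaged maps \cite{CY} gives convergence on the much larger region $\alpha<2$, $\alpha+2\beta<4$. We ask how much of this region survives on manifolds.

The closest earlier results are the following. Fern\'andez-Le\'on and Nicolae \cite{FN} used reflections in convex sets in spaces of constant curvature. Bergmann, Persch and Steidl \cite{BPS} showed that reflections need not be nonexpansive on general symmetric Hadamard manifolds, which does not decide convergence. Lytchak and Petrunin \cite{LP} constructed cyclic projections in a Hadamard space that are not asymptotically regular. Chaipunya and Kohsaka \cite{CK} extended the under-relaxed proximal point method to Hadamard spaces. Despr\'es and Pischke \cite{DP} studied over-relaxation on Hadamard manifolds for a different method, applied to strongly quasiconvex bifunctions; see Remark \ref{rem DP}.

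We prove two sharp results, both for constant parameters.
\begin{itemize}
\item[(i)] The iteration $x_{n+1}=x_n\#_\alpha J^A_\lambda x_n$ converges for all solvable $\mu$-strongly monotone inclusions on all Hadamard manifolds exactly when
\[
\alpha\le\alpha^*(\lambda\mu):=1+\sqrt{\frac{2\lambda\mu}{1+2\lambda\mu}} .
\]
For $\alpha^*(\lambda\mu)<\alpha<2$ it can have an attracting periodic orbit on a surface (Theorem \ref{thm threshold}).
\item[(ii)] On the single manifold $\Hy^2\times\R$, the method \eqref{eq KKC} converges under the hypotheses of \cite{KKC} exactly when $\alpha\le1$ and $\beta\le1$ (Theorem \ref{thm region}). For any other parameters it can diverge exponentially. The same happens for one over-relaxed resolvent and a smooth, strongly convex-concave minimax problem (Theorem \ref{thm single}).
\end{itemize}
Thus the square of parameters in \cite{KKC} can be enlarged by its edges $\alpha=1$ and $\beta=1$, and by nothing else. In particular, a small $\beta$ does not compensate for $\alpha>1$.

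Both constructions start from the planar rotation field, which is extremal for the Euclidean proximal point method \cite{GY}. In the second we also prescribe derivatives by adding bump functions, a device used in hyperbolic spaces by Criscitiello and Boumal \cite{CB}.

Section \ref{sec2} collects the known facts that we need. Section \ref{sec3} contains the algorithms, theorems and proofs. Section \ref{sec4} draws the consequences for minimization and minimax problems.

\section{Preliminaries}\label{sec2}

We refer to \cite{BH} for nonpositive curvature. Convexity always means geodesic convexity, and we write $\log_x=\exp_x^{-1}$. On a Hadamard manifold the distance is jointly convex, $\Hess\frac12d^2(\cdot,y)\ge I$, and
\begin{equation}\label{eq cos}
\|\log_ux-\log_uy\|\le d(x,y).
\end{equation}

Let $\mu\ge0$. A vector field $A$ is \emph{$\mu$-strongly monotone} if
\[
\langle a,\log_xy\rangle+\langle b,\log_yx\rangle\le-\mu\, d^2(x,y),\quad\forall a\in A(x),\ b\in A(y).
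\]
The case $\mu=0$ is monotonicity. For smooth $A$ the condition is equivalent to $\langle\nabla_vA,v\rangle\ge\mu\|v\|^2$ for all $v$. We call $A$ \emph{admissible} if it is maximal monotone with domain $M$. Every continuous monotone vector field on $M$ is admissible \cite{LLM}.

We call $F$ \emph{admissible} if it satisfies conditions (A1)--(A6) of \cite{KKC} on $M$. This means that
\begin{itemize}
\item $F(x,x)=0$ and $F(x,y)+F(y,x)\le0$;
\item $F(\cdot,y)$ is upper semicontinuous, and $F(x,\cdot)$ is convex and lower semicontinuous;
\item for some compact set $L$, each $x\notin L$ has a point $y\in L$ with $F(x,y)<0$.
\end{itemize}
The resolvents are defined by
\begin{align*}
u=J^A_\lambda x&\iff \log_ux\in\lambda A(u),\\
z=T^F_rx&\iff rF(z,y)\ge\langle\log_zx,\log_zy\rangle,\quad\forall y\in M.
\end{align*}

\begin{thm}[\cite{LLM,LLMW,CLMM,WLLY}]\label{thm known}
For admissible $A$ and $F$ and for $\lambda,r>0$, the maps $J^A_\lambda$ and $T^F_r$ are everywhere defined, single-valued and nonexpansive. Their fixed points are the solutions of \eqref{eq IP} and \eqref{eq EP}, respectively.
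\end{thm}

Let $A$ be $\mu$-strongly monotone with a zero $o$, and let $u=J^A_\lambda x$. Then
\begin{equation}\label{eq angle}
\langle\log_ux,\log_uo\rangle\le-\lambda\mu\, d^2(u,o),
\end{equation}
so \eqref{eq cos} gives
\begin{equation}\label{eq firm}
d^2(x,u)+(1+2\lambda\mu)\,d^2(u,o)\le d^2(x,o).
\end{equation}
Both inequalities also hold, with $\mu=0$, when $u=T^F_rx$ and $o$ solves \eqref{eq EP}, because $F(u,o)\le-F(o,u)\le0$.

Put $M_0=\Hy^2\times\R$, where $\Hy^2$ has curvature $-1$. A smooth function $H(p,w)$ on $M_0$ is a \emph{saddle function of modulus} $\mu>0$ if $\Hess_pH\ge\mu I$ and $\partial_w^2H\le-\mu$. It defines
\[
V_H=(\nabla_pH,-\partial_wH),\qquad F_H\big((p,w),(p',w')\big)=H(p',w)-H(p,w').
\]
The field $V_H$ is $\mu$-strongly monotone. If $V_H(o)=0$, then $o$ is the unique saddle point and $F_H(x,o)<0$ for $x\neq o$, so $F_H$ is admissible. Since $V_H(x)$ is the gradient at $x$ of the convex function $F_H(x,\cdot)$, we have
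\begin{equation}\label{eq same}
T_r^{F_H}=J_r^{V_H}.
\end{equation}

\section{Main Results}\label{sec3}

Let $\alpha,\beta,\lambda,r$ be positive constants and $x_0\in M$. We consider the three algorithms of \cite{KKC}, without upper bounds on $\alpha$ and $\beta$.

\begin{alg}\label{alg 1}
$y_n=x_n\#_\alpha J^A_\lambda x_n,\quad z_n=T^F_ry_n,\quad x_{n+1}=x_n\#_\beta\, z_n$.
\end{alg}
\begin{alg}\label{alg 2}
$x_{n+1}=x_n\#_\alpha J^A_\lambda x_n$.
\end{alg}
\begin{alg}\label{alg 3}
$x_{n+1}=x_n\#_\beta T^F_rx_n$.
\end{alg}

We write $\rho=\alpha-1$. Replacing $A$ by $\lambda A$ and $F$ by $rF$, we assume $\lambda=r=1$ in all proofs of this section. The first statement is the theorem of \cite{KKC} with the endpoints included.

\begin{prop}\label{prop square}
Let $A$ and $F$ be admissible, with a common solution of \eqref{eq EP} and \eqref{eq IP}, and let $\alpha,\beta\in(0,1]$. Then Algorithm \ref{alg 1} converges to a common solution. Likewise, Algorithms \ref{alg 2} and \ref{alg 3} converge to a solution of their problem whenever it has one.
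\end{prop}

\begin{proof}
For a common solution $o$, inequality \eqref{eq firm} and the convexity of $d^2(\cdot,o)$ give
\[
d^2(x_{n+1},o)\le d^2(x_n,o)-\alpha\beta\, d^2(x_n,J_1^Ax_n)-\beta\, d^2(y_n,z_n).
\]
So $\{x_n\}$ is bounded and the last two distances tend to $0$. By continuity, a cluster point $x^*$ is fixed by both resolvents. Then $d(x_n,x^*)$ is nonincreasing, and hence tends to $0$. For the other two algorithms, replace one resolvent by the identity.
\end{proof}

\subsection{The exact threshold for strongly monotone inclusions}

\begin{thm}\label{thm threshold}
Let $\mu\ge0$ and $\alpha,\lambda>0$.
\begin{itemize}
\item[(i)] If $\alpha\le\alpha^*(\lambda\mu)$, then Algorithm \ref{alg 2} converges to a zero of $A$ on every Hadamard manifold, for every admissible $\mu$-strongly monotone $A$ that has a zero and every $x_0$.
\item[(ii)] If $\alpha>\alpha^*(\lambda\mu)$, there are a Hadamard surface, a smooth $\mu$-strongly monotone field with a unique zero, and a starting point for which Algorithm \ref{alg 2} does not converge. For $\alpha\le2$ the orbit can be taken periodic, and for $\alpha<2$ also attracting.
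\end{itemize}
\end{thm}

\begin{proof}[Proof of (i)]
By Proposition \ref{prop square} we may assume $\rho>0$, so $\mu>0$ and the zero $o$ is unique. Let $x\ne o$, $u=J_1^Ax$, $x^+=x\#_\alpha u$, $t=d(x,u)>0$ and $D=d(u,o)$. By the Cauchy--Schwarz inequality and \eqref{eq firm},
\[
d(x^+,o)\le D+\rho t\le\Big(\rho^2+\frac1{1+2\mu}\Big)^{1/2}d(x,o)\le d(x,o).
\]
If $D=0$, then $d(x^+,o)=\rho\, d(x,o)<d(x,o)$. If $D>0$, equality in the first inequality would make $\log_ux$ a positive multiple of $\log_uo$, contradicting \eqref{eq angle}. Hence $d(x^+,o)<d(x,o)$ for all $x\neq o$. The map $x\mapsto x^+$ is continuous, so a cluster point $\bar x$ of $\{x_n\}$ satisfies $d(\bar x^+,o)=d(\bar x,o)$. Therefore $\bar x=o$.
\end{proof}

\begin{proof}[Proof of (ii)]
For $\alpha>2$, take $A(x)=cx$ on $\R^2$ with $c$ large. Now let $\alpha\le2$, and choose $m>\mu$ with $\alpha^*(m)<\alpha$. The proof has four steps.

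\medskip
\noindent{\bf Step I.} \emph{We construct a triangle with one cone point.}

In $\C$, put $\theta=\sqrt{2m+3m^2}$, $v=m-i\theta$ and $t=|v|=\sqrt{2m(1+2m)}$. Direct computation gives an angle $\phi_0\in(0,\pi/2)$ with
\[
1+v=(1+2m)e^{-i\phi_0},\qquad e^{i\phi_0}-1=-\frac{v}{1+2m}.
\]
For an angle $\phi$, let
\[
U=1,\qquad U'=e^{i\phi},\qquad X=(1+v)U',\qquad Y=U-\rho v .
\]
At $\phi=\phi_0$ we have $|X-U|=2m=(\alpha^*(m)-1)t$ and $|Y-U'|=t\,|\rho-(1+2m)^{-1}|$. We can therefore fix $\phi$ slightly larger than $\phi_0$ so that
\begin{equation}\label{eq bisect}
|X-U|<\rho t=|Y-U|,\qquad |Y-U'|<t=|X-U'|.
\end{equation}
Note that $\arg(-v)=(\pi+\phi_0)/2$ and $\arg(U'-U)=(\pi+\phi)/2$. Hence $X$ and $Y$ lie on the side of the line $UU'$ opposite to $0$, and
\[
\angle U'UY=\tfrac12(\phi-\phi_0),\qquad \angle UU'X=\tfrac12(\phi+\phi_0).
\]

By \eqref{eq bisect}, the perpendicular bisector of $XY$ crosses the open segment $UU'$ transversally at a point $c_0$. Choose $c$ on this bisector, near $c_0$ and on the same side of $UU'$ as $X$ and $Y$. Take disjoint copies of the triangles $UcU'$, $UcY$ and $U'cX$. Glue them along $cU$ and $cU'$, and glue $cY$ to $cX$.

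The result is a triangle $\Delta$ with vertices $U$, $U'$ and $X=Y$, flat except at the interior point $c$. Its sides from $U$ and $U'$ to the third vertex have lengths $\rho t$ and $t$. Its angles at $U$ and $U'$ are $(\phi-\phi_0)/2$ and $(\phi+\phi_0)/2$. As $c\to c_0$, the total angle at $c$ tends to
\[
2\pi+\angle Uc_0Y-\angle Uc_0X .
\]
This exceeds $2\pi$, since $|c_0-X|=|c_0-Y|$ and $|U-Y|>|U-X|$. Fix $c$ with total angle greater than $2\pi$. The nine angles of the three pieces add up to $3\pi$, so the third angle $\psi$ of $\Delta$ is less than $\pi$.

\medskip
\noindent{\bf Step II.} \emph{We construct the surface.}

Choose $N$ with $N\phi>2\pi$. Glue $N$ copies of the triangle $0UU'$ cyclically around their apex. This gives a polygon $P$ with vertices $u_k$, $k\in\mathbb Z/N$, and interior angles $\pi-\phi$. To each side $u_ku_{k+1}$ attach a copy of $\Delta$ with $U=u_k$ and $U'=u_{k+1}$, and call its third vertex $x_{k+1}$.

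The interior angle at $u_k$ is now $\pi$. So the enlarged polygon has straight sides $x_kx_{k+1}$ passing through $u_k$, and angles $\psi$. Attach a flat half-strip to each side and a flat sector of angle $\pi-\psi$ at each vertex. We obtain a complete surface homeomorphic to $\R^2$. It is flat except at the apex and the $N$ copies of $c$, where the total angle exceeds $2\pi$.

Near a cone point the metric is $d\varrho^2+(\omega\varrho)^2d\vartheta^2$, with $\vartheta\in\R/2\pi\mathbb Z$ and $\omega>1$. We smooth it in the standard way. Replace $\omega\varrho$ by a smooth convex function on $[-\varepsilon,\infty)$ that equals $\varrho+\varepsilon$ near $-\varepsilon$ and equals $\omega\varrho$ for $\varrho\ge2\varepsilon/(\omega-1)$. The new metric is smooth and has nonpositive curvature. Take $\varepsilon$ so small that $m/(1+\varepsilon)>\mu$ and that the sides of both polygons keep flat neighborhoods.

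This gives a Hadamard surface $M$. Let $o$ be the center of the smoothed apex, so that $d(o,u_k)=1+\varepsilon$. By construction,
\begin{equation}\label{eq cycle}
x_{k+1}=x_k\#_\alpha u_k,\qquad \log_{u_k}x_k=m\,e_k-\theta\, e_k^\perp,
\end{equation}
where $e_k$ is the outward radial unit vector at $u_k$ and $e_k^\perp$ is its positive quarter turn.

\medskip
\noindent{\bf Step III.} \emph{We construct the vector field.}

A neighborhood $O$ of $P$ is isometric to a part of a rotationally symmetric surface with center $o$. It therefore carries a Killing field $W$ with $W(o)=0$ and $W(u_k)=e_k^\perp$.

The polygon $P$ is convex and is the intersection of the half-planes bounded by its extended sides. Write these half-planes as $\{\ell_k\le0\}$, where $\ell_k$ is the signed distance to the boundary geodesic. Let $\Psi$ be a smooth convex function that vanishes on $(-\infty,0]$ and has positive derivative on $(0,\infty)$. Choose $R>\max_Pd(\cdot,o)$ and put
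\[
f=\sum_k\Psi(\ell_k)+\varepsilon'\big(d^2(\cdot,o)-R^2\big).
\]
Then $f$ is smooth, $\Hess f>0$, and $f<0$ on $P$. For small $\varepsilon'>0$, the set $\{f\le0\}$ is a compact subset of $O$. Let $\chi$ be a cutoff function with compact support in $O$ that equals $1$ near $\{f\le0\}$. Define
\[
A=\frac{m}{1+\varepsilon}\,\nabla\tfrac12d^2(\cdot,o)-\theta\chi W+C\,\nabla(\Psi\circ f).
\]
The symmetric part of $\nabla(\chi W)$ vanishes outside the compact support of $d\chi$. The function $\Psi\circ f$ is convex, with positive definite Hessian on that support. So for large $C$ the field $A$ is $m/(1+\varepsilon)$-strongly monotone. Its unique zero is $o$, and $A(u_k)=\log_{u_k}x_k$. By \eqref{eq cycle}, the points $x_k$ form an orbit of period $N$.

\medskip
\noindent{\bf Step IV.} \emph{We make the orbit attracting when $\alpha<2$.}

Add to $A$ the gradient of $\epsilon\sum_k\chi_k\sqrt{\delta^2+d^2(\cdot,u_k)}$, where the $\chi_k$ are cutoffs with small disjoint supports and $\chi_k=1$ near $u_k$. The square roots are convex and $1$-Lipschitz. Hence the Hessian of this function is at least $-C'\epsilon I$, uniformly in $\delta\le1$. For small $\epsilon$, the new field is still $\mu$-strongly monotone and has the same values at $o$ and at the $u_k$. Moreover $\langle\nabla_vA,v\rangle\ge(\epsilon/\delta)\|v\|^2$ at $u_k$.

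In flat coordinates along the side $x_kx_{k+1}$, the iteration near $x_k$ is $-\rho I+\alpha(I+A)^{-1}$. Its derivative at $x_k$ has norm at most $\rho+\alpha\delta/\epsilon$, which is less than $1$ for small $\delta$.
\end{proof}

\subsection{The exact parameter region on $\Hy^2\times\R$}

The surface above depends on $\alpha$. We now work on the fixed manifold $M_0$. The idea is to let an orbit rotate in a flat plane of $M_0$. When the steps are long, an exponentially small change of the problem sends the over-relaxed part of a step far out of this plane. The next step must come back, so the motion in the hyperbolic factor is delayed. We impose these delays only while that motion is directed towards the solution, and the orbit then spirals outwards.

Fix a geodesic of $\Hy^2$, called the axis. Let $(s,\ell)$ be Fermi coordinates along it, so that the metric is $\cosh^2\ell\,ds^2+d\ell^2$, and put $\eta=\log\cosh\ell$. In the hyperboloid model
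\[
P_1P_2-P_3^2=1,\qquad \cosh d(P,Q)=\tfrac12(P_1Q_2+P_2Q_1)-P_3Q_3,
\]
the point $(s,\ell)$ is $(e^{\eta+s},e^{\eta-s},\sinh\ell)$. The functions $\eta\pm s$ are Busemann functions. So they are convex, and so is $\eta$.

We identify the flat plane $E=\{\ell=0\}\subset M_0$ with $\C$ by $\zeta=s+iw$, and write $o=(p_*,0)$ for its origin. For $h\ge0$, let $[\zeta,h]$ be the point of $M_0$ with $s+iw=\zeta$, $\eta=h$ and $\ell\ge0$. Note that $d([\zeta,h],o)\ge|\zeta|$.

\begin{lem}\label{lem base}
For $0<\theta\le1$, the function
\[
H_\theta(p,w)=\theta ws+\eta\sqrt{\theta^2w^2+4(1+\eta)^2}+\tfrac12\theta^2\big(d^2(p,p_*)-w^2\big)
\]
is a saddle function of modulus $\theta^2/2$. Its field $V_\theta$ is tangent to $E$ and equals $(\theta^2-i\theta)\zeta$ there. On $\{|\ell|\le1\}$, the first coordinate derivatives of $V_\theta$ are $O(1+|s|+|w|)$.
\end{lem}

\begin{proof}
The first two terms add up to
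\[
\theta|w|(\eta\pm s)+\eta\Big(\sqrt{\theta^2w^2+4(1+\eta)^2}-\theta|w|\Big),
\]
where $\pm$ is the sign of $w$. The second summand is a product of two nonnegative, nondecreasing convex functions of $\eta\ge0$. So both summands are convex in $p$. The second $w$-derivative of their sum is at most $\theta^2\eta/(2+2\eta)\le\theta^2/2$. This gives the modulus. The other claims follow by differentiation, using $\eta=0$ and $\nabla\eta=0$ on $E$, and $\|\Hess d^2(\cdot,p_*)\|\le2+2d(\cdot,p_*)$.
\end{proof}

On $E$, the resolvent of $V_\theta$ is thus multiplication by
\begin{equation}\label{eq j}
j=(1+\theta^2-i\theta)^{-1},\qquad\text{and}\qquad |j-1-i\theta|\le3\theta^2 .
\end{equation}

\begin{lem}\label{lem close}
There is an absolute constant $c_1>0$ with the following property. Suppose that the points $o,u_0,u_1,\dots$ of $M_0$ have mutual distances at least $3$, and that $e_n\in T_{u_n}M_0$ satisfy $\|e_n\|\le c_1\theta^2$. Then there is a saddle function $H$ of modulus $\theta^2/4$ with $V_H(o)=0$ and $V_H(u_n)=V_\theta(u_n)+e_n$ for all $n$.
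\end{lem}

\begin{proof}
Fix a smooth $\chi:\R\to[0,1]$ that equals $1$ on $(-\infty,1/2]$ and $0$ on $[1,\infty)$. Let $\hat e_n$ be $e_n$ with its $w$-component reversed. Add to $H_\theta$ the functions $\chi(d(\cdot,u_n))\langle\hat e_n,\log_{u_n}(\cdot)\rangle$. Their supports are disjoint and avoid $o$. Since $M_0$ is homogeneous, their Hessians are bounded by an absolute multiple of $\|e_n\|$.
\end{proof}

\begin{lem}\label{lem shadow}
Let $\sigma:[0,1]\to\Hy^2$ run along the axis at constant speed from $s_0$ to $s_1=s_0-L$, where $L>0$. Let $\gamma:[0,1]\to\Hy^2$ be the geodesic between points $p_0$ and $p_1$ with $(s+\eta)(p_0)=s_0$ and $(s-\eta)(p_1)=s_1$. Assume one of the following:
\begin{itemize}
\item[(a)] $0<a<1$ and $\Gamma=\min\{aL-\eta(p_0),\ (1-a)L-\eta(p_1)\}$;
\item[(b)] $a=1$, $\eta(p_1)=0$ and $\Gamma=L-\eta(p_0)$.
\end{itemize}
If $\Gamma$ exceeds an absolute constant, then in Fermi coordinates
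\[
\gamma(a)=\sigma(a)+O(e^{-\Gamma}),\qquad \gamma'(a)=\sigma'(a)+O(Le^{-\Gamma}),
\]
with absolute implied constants.
\end{lem}

\begin{proof}
Translate along the axis so that $s_0=aL$. In the hyperboloid model, $\sigma(a)=(1,1,0)$, $\sigma'(a)=L(-1,1,0)$ and
\[
p_0=e^{aL}\big((1,0,0)+O(e^{-\Gamma})\big).
\]
In case (a) we have $p_1=e^{(1-a)L}((0,1,0)+O(e^{-\Gamma}))$, and in case (b) we have $p_1=(1,1,0)$. In both cases $L'=d(p_0,p_1)$ satisfies $\cosh L'=\frac12e^L(1+O(e^{-\Gamma}))$, so $L'=L+O(e^{-\Gamma})$. Now substitute these expressions into
\[
\gamma(t)=\frac{\sinh((1-t)L')\,p_0+\sinh(tL')\,p_1}{\sinh L'}
\]
and into its derivative, at $t=a$.
\end{proof}

The last lemma describes the effect of the delays. Let $b$ be the $2\pi$-periodic function that equals $1$ on $[\pi/6,\pi/3]$, vanishes on the part of $[0,2\pi]$ outside $[\pi/12,5\pi/12]$, and is linear in between. Put $k(\zeta)=|\zeta|\,b(\arg\zeta)$. This function is $4$-Lipschitz on $\C$.

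\begin{lem}\label{lem plane}
Let $0<\kappa\le1/4$ and $0<\tau\le1/100$. Suppose that $\zeta_0\ne0$ and
\[
|\zeta_{n+1}-(1+i\tau)\zeta_n-\kappa\tau k(\zeta_n)|\le10^{-3}\kappa\tau|\zeta_n|,\quad\forall n .
\]
Then there are $q>1$ and $\delta>0$, depending only on $\kappa$ and $\tau$, such that $|\zeta_n|\ge\delta q^n|\zeta_0|$ for all $n$, and $|\zeta_n-\zeta_l|\ge\delta|\zeta_0|$ for all $n\ne l$.
\end{lem}

\begin{proof}
With $\varphi_n=\arg\zeta_n$, the ratio $\zeta_{n+1}/\zeta_n$ is within $10^{-3}\kappa\tau$ of
\[
1+i\tau+\kappa\tau b(\varphi_n)e^{-i\varphi_n}.
\]
We may therefore choose the arguments so that $0.7\tau\le\varphi_{n+1}-\varphi_n\le1.1\tau$. Taking real parts, we see that $\log|\zeta_{n+1}/\zeta_n|$ is always at least $-\kappa\tau/900$, and is at least $0.49\kappa\tau$ when $b(\varphi_n)=1$.

Let $n<l$ and $D=\varphi_l-\varphi_n$, so that $l-n\le D/(0.7\tau)$. If $D<23\pi/12$, then $|\zeta_l|\ge|\zeta_n|/2$, and the angle between $\zeta_n$ and $\zeta_l$ is at least $0.7\tau$.

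If $D\ge23\pi/12$, then $[\varphi_n,\varphi_l]\cap\{b=1\}$ has measure at least $D/24$ and has at most $D/2$ components. It therefore contains at least $D/(26.4\tau)-D/2\ge0.03D/\tau$ of the numbers $\varphi_n,\dots,\varphi_{l-1}$. Hence
\[
\log|\zeta_l/\zeta_n|\ge0.0147\,\kappa D-\kappa D/630\ge\kappa D/100 .
\]
The two cases together give both assertions.
\end{proof}

\begin{thm}\label{thm single}
For all $\alpha>1$ and $\lambda>0$ there are a saddle function $H$ on $\Hy^2\times\R$ of some modulus $\mu>0$, with saddle point $o$, a starting point $x_0$, and $q>1$ such that Algorithm \ref{alg 2} with $A=V_H$ satisfies
\begin{equation}\label{eq diverge}
d(x_n,o)\ge q^n,\quad\forall n .
\end{equation}
If $\alpha<2$, then \eqref{eq diverge} can be arranged for an open set of starting points, with $\lambda\mu\ge c_0(\alpha-1)^2$ for an absolute constant $c_0>0$.
\end{thm}

\begin{proof}
The proof has three steps.

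\medskip
\noindent{\bf Step I.} \emph{We prescribe the orbit.}

Put
\begin{equation}\label{eq kappa}
\kappa=\tfrac14\min\{1/\alpha,\ 1-1/\alpha\},\qquad \Lambda=1+\alpha(j-1),
\end{equation}
with $\theta=\kappa/3000$ and $\tau=\alpha\theta$. For a large number $R$, define
\[
\zeta_0=R,\quad h_0=0,\qquad h_{n+1}=\tfrac12\kappa\tau k(\zeta_n),\quad \zeta_{n+1}=\Lambda\zeta_n+2h_{n+1}.
\]
By \eqref{eq j}, Lemma \ref{lem plane} applies. Both $h_n$ and $h_{n+1}$ are at most $0.51\kappa\tau|\zeta_n|$. Let
\[
x_n=[\zeta_n-h_n,\,h_n].
\]
Then $d(x_n,o)\ge|\zeta_n|/2\ge2q^n$ if $R$ is large.

\medskip
\noindent{\bf Step II.} \emph{We show that it is an orbit for a perturbation of $H_\theta$.}

Let $\gamma_n$ be the geodesic from $x_n$ to $x_{n+1}$, and let $\sigma_n$ be the segment in $E$ from $\zeta_n$ to $\Lambda\zeta_n$, both parametrized on $[0,1]$. With $a=1/\alpha$, put
\[
u_n=\gamma_n(a),\qquad e_n=\log_{u_n}x_n-V_\theta(u_n)=-a\gamma_n'(a)-V_\theta(u_n).
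\]
The segment satisfies $\sigma_n(a)=j\zeta_n$ and $-a\sigma_n'(a)=V_\theta(j\zeta_n)$. If $h_n=h_{n+1}=0$, then $\gamma_n=\sigma_n$ and $e_n=0$.

Otherwise $\arg\zeta_n\in[\pi/12,\pi/2]$, and so
\[
\tfrac14\tau|\zeta_n|\le L:=\re(\zeta_n-\Lambda\zeta_n)\le2\tau|\zeta_n| .
\]
The $w$-components of $\gamma_n$ and $\sigma_n$ agree. Also $(s+\eta)(x_n)=\re\zeta_n$ and $(s-\eta)(x_{n+1})=\re\Lambda\zeta_n$. So Lemma \ref{lem shadow}(a) applies to the hyperbolic components, with
\[
\Gamma\ge4\kappa L-0.51\kappa\tau|\zeta_n|\ge0.49\kappa\tau|\zeta_n| .
\]
Together with the derivative bound in Lemma \ref{lem base}, it gives
\begin{equation}\label{eq error}
d(u_n,j\zeta_n)+\|e_n\|\le C|\zeta_n|e^{-c|\zeta_n|},
\end{equation}
where $C,c>0$ depend neither on $n$ nor on $R$.

By Lemma \ref{lem plane} and \eqref{eq error}, the hypotheses of Lemma \ref{lem close} hold for large $R$. The resulting function $H$ satisfies $V_H(u_n)=\log_{u_n}x_n$. Thus $u_n=J_1^{V_H}x_n$ and $x_{n+1}=x_n\#_\alpha u_n$, as required.

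\medskip
\noindent{\bf Step III.} \emph{We obtain an open set of starting points when $\alpha<2$.}

Let $d_1$ and $d_2$ be the distances to $u_n$ in the two factors. For each $n$, add to $H$ the function
\[
\epsilon\,\chi(d(\cdot,u_n))\Big(\sqrt{\delta_n^2+d_1^2}-\sqrt{\delta_n^2+d_2^2}\Big),\qquad 0<\delta_n<\tfrac12,
\]
with $\chi$ as in Lemma \ref{lem close}. Each square root is convex and $1$-Lipschitz. So we can fix $\epsilon\in(0,1)$, independently of the $\delta_n$, such that the sum $\widetilde H$ has modulus $\theta^2/8$. Since $\kappa\ge\rho/8$, this modulus is at least $c_0\rho^2$.

On the sphere $S_n$ of radius $\delta_n$ about $u_n$, the outward component of $V_{\widetilde H}-V_H$ is at least $\epsilon/\sqrt2$. Choose $\delta_n$ so small that $\|V_H(y)-\log_yx_n\|<\epsilon/5$ for $y\in S_n$. Let $d(x,x_n)\le\epsilon/2$. By \eqref{eq cos}, the monotone field $y\mapsto V_{\widetilde H}(y)-\log_yx$ points strictly outwards on $S_n$. Its zero, which is the resolvent of $x$, therefore lies within $\delta_n$ of $u_n$.

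As $\delta_n\to0$, the next iterate of $x$ thus tends to $\exp_{u_n}(-\rho\log_{u_n}x)$, uniformly in $x$. This limit map sends $x_n$ to $x_{n+1}$. It is $\rho$-Lipschitz, because the geodesic symmetries of $M_0$ are isometries and $d$ is convex. Since $\rho<1$, for small $\delta_n$ the iteration maps the ball of radius $\epsilon/2$ about $x_n$ into the ball of the same radius about $x_{n+1}$. This proves \eqref{eq diverge} for all starting points in the first ball.
\end{proof}

\begin{thm}\label{thm region}
Let $\alpha,\beta,\lambda,r>0$. On $\Hy^2\times\R$, Algorithm \ref{alg 1} converges for all admissible $A$ and $F$ with a common solution, and for all starting points, if and only if $\alpha\le1$ and $\beta\le1$. In all other cases there are smooth admissible $A$ and $F$, with a unique common solution $o$, and an orbit satisfying \eqref{eq diverge} for some $q>1$.
\end{thm}

\begin{proof}
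Sufficiency is Proposition \ref{prop square}. If $\beta>1$, take $A=\mathbf 0$. Then Algorithm \ref{alg 1} reduces to Algorithm \ref{alg 3}, and Theorem \ref{thm single} together with \eqref{eq same} gives the example.

It remains to treat $\alpha>1$ with arbitrary $\beta>0$. Define $\kappa$ and $\Lambda$ by \eqref{eq kappa}, where now $\theta$ is sufficiently small in terms of $\alpha$ and $\beta$. Starting from $\zeta_0=R$, put
\[
h_n=\tfrac12\kappa\alpha\theta\, k(\zeta_n),\qquad \xi_n=\Lambda\zeta_n+2h_n,\qquad \zeta_{n+1}=\zeta_n+\beta(j\xi_n-\zeta_n),
\]
and
\[
x_n=[\zeta_n,0],\qquad y_n=[\Lambda\zeta_n+h_n,\,h_n],\qquad z_n=[j\xi_n,0].
\]
Since $E$ is flat and totally geodesic, $x_{n+1}=x_n\#_\beta z_n$. Let $\tau'=\beta(1+\alpha)\theta$ and $\kappa'=\kappa\alpha/(1+\alpha)$. By \eqref{eq j},
\[
\zeta_{n+1}=(1+i\tau')\zeta_n+\kappa'\tau'k(\zeta_n)+O(\theta^2|\zeta_n|).
\]
So Lemma \ref{lem plane} applies for small $\theta$, and \eqref{eq diverge} holds for large $R$. Because $k$ is Lipschitz, small $\theta$ also gives $|\xi_n|\ge|\zeta_n|/2$ and $|\xi_n-\xi_l|\ge|\zeta_n-\zeta_l|/2$.

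Put $u_n=x_n\#_{1/\alpha}\,y_n$ and
\[
e_n=\log_{u_n}x_n-V_\theta(u_n),\qquad e_n'=\log_{z_n}y_n-V_\theta(z_n).
\]
If $h_n=0$, then $u_n=j\zeta_n$ and $e_n=e'_n=0$. Suppose $h_n>0$, so that $\arg\zeta_n\in[\pi/12,5\pi/12]$.

First compare the geodesic from $x_n$ to $y_n$ with the segment from $\zeta_n$ to $\Lambda\zeta_n$. Lemma \ref{lem shadow}(a) applies with $a=1/\alpha$, $L\ge\alpha\theta|\zeta_n|/4$ and $\Gamma\ge4\kappa L-h_n\ge\kappa\alpha\theta|\zeta_n|/2$.

Next compare the geodesic from $y_n$ to $z_n$ with the segment from $\xi_n$ to $j\xi_n$. Here $(s+\eta)(y_n)=\re\xi_n$, and $L=\re(\xi_n-j\xi_n)\ge\theta|\zeta_n|/4$ for small $\theta$. Since $\kappa\alpha\le1/4$, we have $h_n\le\theta|\zeta_n|/8$. So Lemma \ref{lem shadow}(b) applies with $\Gamma\ge\theta|\zeta_n|/8$.

As in \eqref{eq error}, we conclude that
\[
d(u_n,j\zeta_n)+\|e_n\|+\|e_n'\|\le C|\zeta_n|e^{-c|\zeta_n|}.
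\]
For large $R$, Lemma \ref{lem close} applies both to $(u_n,e_n)$ and to $(z_n,e_n')$. It yields saddle functions $H$ and $H'$ with saddle point $o$. Take $A=V_H$ and $F=F_{H'}$. Then $u_n=J^A_1x_n$, $y_n=x_n\#_\alpha u_n$ and $z_n=T^F_1y_n$, so $\{x_n\}$ is generated by Algorithm \ref{alg 1}.
\end{proof}

\begin{cor}\label{cor single}
On $\Hy^2\times\R$, Algorithm \ref{alg 2} converges for all solvable admissible problems and all starting points if and only if $\alpha\le1$. The same holds for Algorithm \ref{alg 3} if and only if $\beta\le1$.
\end{cor}

\begin{proof}
Combine Proposition \ref{prop square}, Theorem \ref{thm single} and \eqref{eq same}.
\end{proof}

\begin{rem}
Neither factor of $M_0$ behaves in this way on its own. For $\R$ this follows from \cite{EB}. On $\Hy^2$, inequality \eqref{eq angle} and the hyperbolic law of cosines give, for $1\le\alpha<2$ and $t_n=d(x_n,J_\lambda^Ax_n)$,
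\[
\cosh d(x_{n+1},o)\le\frac{\cosh\rho t_n}{\cosh t_n}\,\cosh d(x_n,o).
\]
Algorithm \ref{alg 2} then converges as in Proposition \ref{prop square}.
\end{rem}

\begin{rem}\label{rem DP}
For $x^+=x\#_\alpha u$ with $\alpha>1$, the CAT(0) inequality reads
\[
d^2(x^+,o)\ge\alpha\, d^2(u,o)-\rho\, d^2(x,o)+\alpha\rho\, d^2(x,u).
\]
The opposite inequality is quoted in \cite[Lemma 2.2]{DP}. It fails whenever the CAT(0) inequality is strict. Together with \eqref{eq firm}, it would give convergence of Algorithm \ref{alg 2} for all $\alpha<2$, and our theorems show that this conclusion is itself false. The algorithm of \cite{DP} is different, and we make no claim about its convergence.
\end{rem}

\section{Applications}\label{sec4}

In \cite{KKC}, minimization and minimax problems are solved with the same range of parameters. Their optimal ranges turn out to be different.

\subsection{Minimization problems}
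The usual descent argument shows that our examples with $\alpha<2$ cannot be replaced by gradient fields.

\begin{prop}
Let $g:M\to\R$ be convex with a unique minimizer, and let $0<\alpha<2$. Then Algorithm \ref{alg 2} with $A=\partial g$ converges to the minimizer, on every Hadamard manifold $M$.
\end{prop}

\begin{proof}
The point $u_n=J^A_\lambda x_n$ minimizes $g+d^2(\cdot,x_n)/(2\lambda)$. Let $\Phi_n$ be the minimum value and $t_n=d(x_n,u_n)$. Testing the next minimization with $u_n$ gives
\[
\Phi_{n+1}\le\Phi_n-\frac{\alpha(2-\alpha)}{2\lambda}\,t_n^2 .
\]
Thus $t_n\to0$ and $g(u_n)\le\Phi_0$. The sublevel sets of $g$ are compact, so $\{x_n\}$ is bounded. Every cluster point is fixed by $J^A_\lambda$, and hence is the minimizer.
\end{proof}

\subsection{Saddle points in a minimax problem}
For minimax problems, the permissible over-relaxation tends to zero with the modulus, at the rate of its square root.

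\begin{cor}
Let $0<\lambda\mu<c_0$. Consider Algorithm \ref{alg 2} for saddle functions of modulus $\mu$ on $\Hy^2\times\R$ that have a saddle point. It always converges if $\alpha\le\alpha^*(\lambda\mu)$. If $1+\sqrt{\lambda\mu/c_0}\le\alpha<2$, then for some such function it diverges exponentially from an open set of starting points.
\end{cor}

\begin{proof}
Apply Theorem \ref{thm threshold}(i) and Theorem \ref{thm single}.
\end{proof}

On this particular manifold we have determined the order of the threshold, but not its exact constant.

Finally, \cite{KKC} allows the problems to be posed on a closed convex set $K\subseteq M$. If $K$ is a complete totally geodesic copy of $\Hy^2\times\R$, up to scale, then the iterates computed in $K$ and in $M$ coincide. So Theorems \ref{thm single} and \ref{thm region} hold for problems on $K$. Such a copy exists in every product $\Hy^k\times M'$, where $k\ge2$ and $M'$ is a Hadamard manifold of positive dimension. It also exists in the positive definite $k\times k$ matrices with the affine-invariant metric, for every $k\ge2$: take the matrices $\operatorname{diag}(B,I_{k-2})$ with $B$ positive definite of size $2\times2$.

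\end{document}
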